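# A Rank-One Proof of the Product-Error Identity for Quantized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Sao et al. (2026a), an exact formula for the mean squared error of a matrix product whose two factors carry independent, centered noise. Their proof splits the error into three matrices and treats the six expectations that result from squaring. We leave the noise inside the factors and read the computed product as a sum of independent rank-one matrices. Their variances add, and the norm of each is a product of two independent norms. The formula then follows in one line, with only the contraction index in play. We prove it for all dimensions, all variance fields, and all noise laws with finite variance, under a weaker independence hypothesis. The weighted and clipped versions follow by substitution.

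**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $A,B$; $\hat A,\hat B$ | Fixed factors; their random quantized versions |
| $a_k,\ b_k^\top$ | Column $k$ of $A$; row $k$ of $B$ |
| $\hat a_k,\ \hat b_k^\top$ | Column $k$ of $\hat A$; row $k$ of $\hat B$ |
| $v^A_{ik},\ v^B_{kj}$ | Variances of $\hat A_{ik}$ and $\hat B_{kj}$ |
| $V^A_k,\ V^B_k$ | The totals $\sum_i v^A_{ik}$ and $\sum_j v^B_{kj}$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector; Frobenius norm of a matrix |
| $\operatorname{Var}X$ | Sum of the variances of the entries of $X$ |

## 1 Introduction

Let $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$ be replaced by random low-precision versions $\hat A=A+E_A$ and $\hat B=B+E_B$. We want to know how far $\hat A\hat B$ lies from $AB$. Suppose the entries of $E_A$ and $E_B$ are mutually independent and centered, with variances $v^A_{ik}$ and $v^B_{kj}$. Sao et al. (2026a, Theorem 3.3) prove that

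$$
\mathbb E\|\hat A\hat B-AB\|^2
=\sum_{i,k}v^A_{ik}\|B_{k,:}\|^2
+\sum_{k,j}v^B_{kj}\|A_{:,k}\|^2
+\sum_k\Big(\sum_i v^A_{ik}\Big)\Big(\sum_j v^B_{kj}\Big).
\tag{1}
$$

This *product-error identity* is the main theorem of their paper: it supplies the objective for their choices of scaling, grouping, rotation, and bit width.

**Rank-one summands.** The three terms of (1) suggest three calculations, one each for $E_AB$, $AE_B$, and $E_AE_B$, together with a check that these matrices are orthogonal in expectation. One calculation is enough if we start from

$$
\hat A\hat B=\sum_{k=1}^K\hat a_k\hat b_k^\top .
\tag{2}
$$

The summands are independent, and the three terms of (1) appear together in the variance of a single summand. The complete proof is the first entry of Appendix A.

**Weights, clipping, and shared dither.** The argument never looks inside a column of $\hat A$ or a row of $\hat B$, so it permits any dependence there. It therefore applies unchanged after multiplication by output weights (Corollary 3.2). Clipping adds only a squared bias (Corollary 3.3). Four uniform random numbers can drive the entire quantizer without changing the expected squared error (Corollary 5.1).

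**Scope.** We reprove the identity and its weighted and clipped forms. The design results of Sao et al., including their geometric program, start from the identity, and we do not revisit them. Our ingredients are classical; the contribution is the shorter derivation.

## 2 Related Work

We group earlier calculations by the pieces into which they cut the product.

**Expansion of the error.** Sao et al. (2026a, Appendix D) square $E_AB+AE_B+E_AE_B$. They discard three mixed inner products, evaluate two of the squares as sums over $i,j,k,k'$, and obtain the third by symmetry. Their later paper proves the case of per-vector variances in the same way (Sao et al., 2026b, Lemma 3.2). Kuzmin et al. (2022) use the scalar form of this expansion for inputs drawn from a distribution. Our proof forms none of the three error matrices.

**Variance of scalar products.** For independent scalars, $\operatorname{Var}(xy)=\mathbb Ex^2\,\mathbb Ey^2-(\mathbb Ex)^2(\mathbb Ey)^2$; see Goodman (1960). Brown and Rutemiller (1977) study the moments of random inner products. Hernández-Lobato and Adams (2015) state the three-term variance of each output of a layer with independent Gaussian weights and inputs. Tseng et al. (2025, Theorem 3.2) analyze the variance of an inner product of stochastically rounded vectors. Such formulas give a second route to (1): compute the variance of each output entry, sum over $i$ and $j$, and regroup. This route is the closest to ours. We apply the same product rule directly to whole columns and rows.

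**Sums of outer products.** Reading $AB$ as $\sum_k a_kb_k^\top$ and computing a Frobenius variance is standard in randomized matrix multiplication (Drineas et al., 2006), and we take the viewpoint from there. In that setting the randomness selects which summands to keep. Here every summand is kept, and both of its factors are random.

**Reuse of dither.** The uniform error law of subtractive dither goes back to Schuchman (1964). Lin et al. (2026, Lemma 3.1) generate pairwise independent dithers for one vector from two uniform numbers. Section 5 applies their construction once to each operand.

## 3 The Product Error as a Sum of Variances

We state the noise model, give the identity in rank-one form, and then treat output weights and clipping.

### 3.1 Notation and noise model

The matrices $A$ and $B$ are fixed. The entries of $\hat A$ and $\hat B$ have finite variances $v^A_{ik}$ and $v^B_{kj}$, and

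$$
\mathbb E\hat A=A,\qquad \mathbb E\hat B=B.
\tag{3}
$$

We make two independence assumptions.

- **(I1)** For each $k$, the vectors $\hat a_k$ and $\hat b_k$ are independent.
- **(I2)** For $k\ne\ell$, the pairs $(\hat a_k,\hat b_k)$ and $(\hat a_\ell,\hat b_\ell)$ are independent.

Each assumption concerns disjoint sets of entries. Both therefore hold in the model of Sao et al., where all error entries are mutually independent.

For a square-integrable random vector or matrix $X$, let $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Thus $\operatorname{Var}\hat a_k=\sum_i v^A_{ik}=:V^A_k$ and $\operatorname{Var}\hat b_k=\sum_j v^B_{kj}=:V^B_k$. We use the two textbook rules

$$
\operatorname{Var}X=\mathbb E\|X\|^2-\|\mathbb EX\|^2,
\qquad
\operatorname{Var}\sum_kX_k=\sum_k\operatorname{Var}X_k ,
\tag{4}
$$

the second for pairwise independent $X_k$. Both follow by expanding a square, since $\mathbb E\langle Y,Z\rangle=\langle\mathbb EY,\mathbb EZ\rangle=0$ whenever $Y$ is centered and independent of $Z$.

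### 3.2 The identity in rank-one form

Noise raises the mean energy of column $k$ of $A$ from $\|a_k\|^2$ to $\|a_k\|^2+V^A_k$, and it acts likewise on row $k$ of $B$. The energy of an outer product is the product of the two energies: $\|xy^\top\|^2=\|x\|^2\|y\|^2$. The theorem says that the mean squared error is the total energy gained by the summands of (2).

> **Theorem 3.1 (Product-error identity).** Under (3), (I1), and (I2), the product $\hat A\hat B$ has mean $AB$, and
> $$
> \mathbb E\|\hat A\hat B-AB\|^2
> =\sum_k\Big[\big(\|a_k\|^2+V^A_k\big)\big(\|b_k\|^2+V^B_k\big)-\|a_k\|^2\|b_k\|^2\Big].
> \tag{5}
> $$
> Equivalently, (1) holds.

The bracket equals $V^A_k\|b_k\|^2+V^B_k\|a_k\|^2+V^A_kV^B_k$. These are the contributions of coordinate $k$ to the three terms of (1), in the same order.

### 3.3 Weighted output norms

Let $\mathsf L$ and $\mathsf R$ be fixed matrices with $m$ columns and $n$ rows, respectively. Multiplication by $\mathsf L$ can make the entries of $\hat A$ dependent, and Sao et al. repeat their calculation for the weighted norm. However, $\mathsf L$ mixes entries only within a column of $\hat A$, and $\mathsf R$ only within a row of $\hat B$. Assumptions (I1) and (I2) survive both operations.

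> **Corollary 3.2 (Weighted identity).** Under the hypotheses of Theorem 3.1, set $W^A_k=\operatorname{Var}(\mathsf L\hat a_k)$ and $W^B_k=\operatorname{Var}(\hat b_k^\top\mathsf R)$. Then
> $$
> \mathbb E\|\mathsf L(\hat A\hat B-AB)\mathsf R\|^2
> =\sum_k\Big[W^A_k\|b_k^\top\mathsf R\|^2+W^B_k\|\mathsf La_k\|^2+W^A_kW^B_k\Big].
> $$
> If all error entries are mutually independent, then $W^A_k=\sum_i v^A_{ik}\|\mathsf L_{:,i}\|^2$ and $W^B_k=\sum_j v^B_{kj}\|\mathsf R_{j,:}\|^2$.

The mutually independent case is Corollary 3.4 of Sao et al. (2026a).

### 3.4 Clipping

Clipping moves the factors by a deterministic amount before any noise is added. Let $\tilde A,\tilde B$ be the unclipped factors, and let $A=\tilde A+C^A$ and $B=\tilde B+C^B$ be the clipped factors passed to the quantizer.

> **Corollary 3.3 (Clipped identity).** Suppose the hypotheses of Theorem 3.1 hold for the clipped factors $A,B$, and let $\mathcal E$ be the right side of (1). Then
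> $$
> \mathbb E\|\hat A\hat B-\tilde A\tilde B\|^2
> =\|C^A\tilde B+\tilde AC^B+C^AC^B\|^2+\mathcal E .
> $$

This contains Theorem 9.4 of Sao et al. (2026a), which assumes independent non-overloading dither.

## 4 Discussion

### 4.1 What the proof removes

Table 2 compares the three routes to (1). The last two invoke additivity of variance, while the first performs the corresponding cancellation within each square.

**Table 2: Three routes to the identity.**

| | Error expansion | Entry by entry | Rank-one |
|---|---|---|---|
| Pieces | $E_AB,\ AE_B,\ E_AE_B$ | $\hat A_{ik}\hat B_{kj}$ | $\hat a_k\hat b_k^\top$ |
| Quantities evaluated | Three squares and three mixed terms | One variance | One variance |
| Indices carried | $i,j,k,k'$ | $i,j,k$ | $k$ |
| Sums regrouped into row and column totals | Three | Three | None |

Relative to the published proofs, one variance replaces six expectations, and no moment of four error entries has to be examined. The gain over the entrywise route is smaller, because that route uses the same probabilistic facts. There we remove the passage to individual entries and the regrouping of the resulting triple sums. The single identity $\|xy^\top\|=\|x\|\|y\|$ takes their place.

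### 4.2 The independence assumptions

Neither assumption can simply be dropped. Let $x,y,z$ be independent uniform signs.

For (I1), take $m=K=n=1$, $A=B=1$, and $\hat A=\hat B=1+x$. Then (I2) is vacuous. The error $1+2x$ has mean square $5$, whereas (1) gives $3$.

For (I2), take $A=0$, $B=0$, $\hat A=(x,y)$, and $\hat B=(z,xyz)^\top$. Any three of the four entries are independent, so (I1) holds. The product $2xz$ has mean square $4$, whereas (1) gives $2$.

## 5 Extensions

Independent entrywise dither consumes $K(m+n)$ random numbers. Theorem 3.1 allows far fewer. For a fixed step $\Delta>0$ and $U$ uniform on $[0,1)$, stochastic rounding and subtractive dither are, respectively,

$$
\hat x=\Delta\lfloor x/\Delta+U\rfloor,
\qquad
\hat x=\Delta\big(\lfloor x/\Delta+U\rfloor-U+\tfrac12\big).
\tag{6}
$$

The step may vary from entry to entry, and we assume no overload.

> **Corollary 5.1 (Four random numbers suffice).** Let $\alpha,\beta,\gamma,\delta$ be independent and uniform on $[0,1)$. Apply either rule in (6), using $U_k=(\alpha+k\beta)\bmod1$ throughout column $k$ of $A$ and $U'_k=(\gamma+k\delta)\bmod1$ throughout row $k$ of $B$. Then (1) holds with the same variances as under independent entrywise draws.

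The corollary concerns the expected squared error only. Sharing dither can change the tails of the error, so tail bounds proved under mutual independence need separate justification.

## 6 Conclusion

The product-error identity is additivity of variance for the $K$ rank-one summands of the computed product. This reading gives all three terms in one calculation and covers weighted norms, clipping, and shared dither without repeating it.

## Appendix A: Proofs

**Theorem 3.1 (product-error identity).** By (I1), the matrix $\hat a_k\hat b_k^\top$ has mean $a_kb_k^\top$ and finite mean squared norm $\mathbb E\|\hat a_k\|^2\,\mathbb E\|\hat b_k\|^2$. By (I2), these matrices are pairwise independent. Their sum $\hat A\hat B$ has mean $AB$, so (4) gives

$$
\mathbb E\|\hat A\hat B-AB\|^2
=\sum_k\operatorname{Var}\big(\hat a_k\hat b_k^\top\big)
=\sum_k\Big[\big(\|a_k\|^2+V^A_k\big)\big(\|b_k\|^2+V^B_k\big)-\|a_k\|^2\|b_k\|^2\Big].
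$$

This is (5), and multiplying out the bracket gives (1). $\square$

**Corollary 3.2 (weighted identity).** Column $k$ of $\mathsf L\hat A$ is $\mathsf L\hat a_k$, and row $k$ of $\hat B\mathsf R$ is $\hat b_k^\top\mathsf R$. Functions of independent variables are independent, so $(\mathsf L\hat A,\hat B\mathsf R)$ satisfies (I1) and (I2), with means $(\mathsf LA,B\mathsf R)$. Theorem 3.1 for this pair is the first claim. Under mutual independence, $\mathsf L\hat a_k=\sum_i\hat A_{ik}\mathsf L_{:,i}$ and $\hat b_k^\top\mathsf R=\sum_j\hat B_{kj}\mathsf R_{j,:}$ are sums of independent vectors. The second rule in (4) gives their variances. $\square$

**Corollary 3.3 (clipped identity).** By Theorem 3.1, the matrix $X=\hat A\hat B-\tilde A\tilde B$ has variance $\mathcal E$ and mean

$$
AB-\tilde A\tilde B=C^A\tilde B+\tilde AC^B+C^AC^B .
$$

Apply the first rule in (4) to $X$. $\square$

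**Corollary 5.1 (four random numbers suffice).** Work modulo $1$, and fix $k\ne\ell$. Conditionally on $\beta$, the variable $U_k$ is uniform, so it is uniform and independent of $\beta$. Since $\ell-k$ is a nonzero integer, $(\ell-k)\beta$ is uniform. Hence $U_\ell=U_k+(\ell-k)\beta$ is uniform conditionally on $U_k$. The same argument applies to $U'_k,U'_\ell$, which depend only on $(\gamma,\delta)$. The family $(U_k)$ is thus pairwise independent, as is $(U'_k)$, and the two families are independent of each other. Because $\hat a_k$ is a function of $U_k$ and $\hat b_k$ is a function of $U'_k$, both (I1) and (I2) hold.

Each quantized entry has the same law as under independent draws, and hence the same variance. Both rules in (6) are unbiased, since $\mathbb E\lfloor t+U\rfloor=t$ for every real $t$ and $\mathbb EU=\tfrac12$. Theorem 3.1 now applies. $\square$
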